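\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Codimension-One Law of Manifold Tearing:\\ Singular Sets of Flow Matching and the Limits of Deterministic Counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching and the probability flow of a diffusion model send a Gaussian seed to a data point by the same deterministic map. Deterministic counterfactuals are built from this map. Its regularity theory has concentrated on data for which it is Lipschitz, which excludes separated clusters and most data manifolds. We develop a theory of its singularities for arbitrary compactly supported data in $\R^n$.

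Our main result is a \textbf{Codimension-One Law}. Outside a set of seeds of Hausdorff dimension at most $n-1$, the flow stretches polynomially and converges to a point of the data support. The bound is sharp, needs no regularity of the data, and extends to heat flows on all closed Riemannian manifolds. In $\R^n$, the seeds with stretching exponent at least $\lambda$ have dimension at most $n-1+n/\lambda$, and almost every seed has exponent at most $(1+\sqrt n)/2$.

For smooth data on a submanifold or on a non-convex domain, the map is smooth outside a closed \textbf{tear}, whose dimension we bound sharply from both sides. Without smoothness, continuity can fail completely. For $n\ge2$ and a Baire-generic bounded density on a ball, the map is discontinuous at every seed. For a generic pair of densities, every open set of factual individuals has counterfactuals in every open set of outcomes.
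\end{abstract}

\section{Introduction}

A counterfactual query asks what would have happened to a given individual under an intervention. Continuous generative models offer a direct answer: encode the individual as a Gaussian seed using the factual distribution, then decode the same seed using the interventional distribution \cite{ST,Su}. Both steps usually solve the probability flow equation of a diffusion model \cite{Song}, or equivalently the flow matching equation \cite{Lipman,Liu}. The seed is the model's only record of the individual's identity.

Wu, Xie and Li \cite{WXL} argue that such deterministic procedures break down when mass has to cross regions of very low density. They call the loss of regularity \emph{manifold tearing}, call off-manifold outputs \emph{chimeras}, and propose an uncertainty principle limiting the preservation of identity. Their discussion raises a basic question about the flows that are used in practice: \textit{at which seeds does a generative flow fail, and how large can the set of those seeds be?}

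Knowing that the flow has the correct output law does not answer this. That fact concerns almost every seed. It leaves open whether the failures fill a fractal of full dimension, and whether the map is continuous anywhere.

\textbf{A Premise: Tearing Occurs at the Terminal Time.}
In \cite{WXL}, tearing is placed at an intermediate time of an optimal transport interpolation. Our formulation differs, and we use none of the statements of that paper. Optimal trajectories in $\R^n$ do not cross before the terminal time \cite{McCann}, and neither do those of flow matching. Moreover, the flow matching map is in general not optimal \cite{LS,Tanana}. We therefore study the exact flow matching map itself, in the limit of vanishing noise.

\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{An Event Horizon for Every Seed.} Along each trajectory, the distance to the data converges. Its limit is zero or a critical value of the distance function (Theorem~\ref{thm:horizon}).

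\item \textbf{The Codimension-One Law.} For all compactly supported data, the seeds that stretch faster than every polynomial form a set of dimension at most $n-1$. This set contains all chimeras and all non-convergent trajectories. We also bound the dimension at each finite stretching exponent (Theorem~\ref{thm:main}). The codimension-one bound holds on closed manifolds without curvature assumptions (Theorem~\ref{thm:riem}).

\item \textbf{The Structure of the Tear for Smooth Data.} The complement of the tear is diffeomorphic to the data domain, or to the normal bundle of the data manifold. In the second case the tear is exactly the discontinuity set (Theorem~\ref{thm:smooth}).

\item \textbf{A Generic Uncertainty Principle.} For generic data the map is nowhere continuous, and the counterfactual coupling has full support (Theorem~\ref{thm:generic}).
\end{enumerate}

\section{Related Work}

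\textbf{Generative Flows as Transport Maps:}
The map studied here was introduced by Kim and Milman \cite{KM}. It is Lipschitz under log-concavity, convolution or perturbation hypotheses \cite{KM,MS,FMS}, and it is stable near regular targets \cite{CPZ,CEP}. Topological obstructions to Lipschitz generators are well known \cite{Cornish,Salmona}. The closest work on singular data is that of Wan, Wang, Mishne and Wang \cite{Wan}. They describe attraction towards the data, and prove convergence for almost every seed under geometric hypotheses. We do not claim almost-everywhere existence as new. We know of no earlier dimension bound for the exceptional seeds for general data.

\textbf{Singular Sets in Optimal Transport:}
Optimal maps between smooth densities are smooth outside a closed null set \cite{FK,DF}. For smooth Euclidean domains, Chen, Li, Li, Liu and Wu \cite{Chen} recently proved the sharp dimension bound $n-1$. Theorem~\ref{thm:smooth} gives the same conclusion for flow matching, and also covers lower-dimensional targets. For rough data the two maps behave differently. The discontinuities of a Brenier map always lie on countably many Lipschitz hypersurfaces \cite{Zajicek}, while those of the flow matching map generically fill space.

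\textbf{Borrowed Tools and What Is New:}
We use Yomdin's quantitative Sard theorem \cite{Yomdin,YC}, Hamilton's heat equation estimates \cite{Hamilton}, and a form of the covariance equation of stochastic localization \cite{Eldan}. The construction in Section~\ref{sec:generic} is guided by the gradient flow of a distance function \cite{Lieutier}. Our central observation is that three facts can be combined:
\begin{enumerate}[label=(\roman*)]
\item the \emph{inverse} flow has polynomially bounded derivatives of every order, however rough the data;
\item its Jacobian determinant is proportional to the noisy data density;
\item hence a seed that stays in a region of low density is a near-critical value of a smooth map.
\end{enumerate}

\section{Mathematical Preliminaries and the Flow Matching Map}

Let $\mu$ be a probability measure on $\R^n$ with compact support $K$, and let $\gamma$ be the standard Gaussian measure. Write $d(x)=\dist(x,K)$, and let $\Gamma(x)$ be the set of points of $K$ nearest to $x$. A point $x\notin K$ is \emph{critical} if $x\in\conv\Gamma(x)$. Singular values are ordered as $s_1\ge\dots\ge s_n$. Positive constants $c,C$ may change from line to line.

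\subsection{The Flow}

For $\tau\ge0$ and $w\in\R^n$, set
\[
F_\tau(w)=-\log\int e^{-|w-\tau y|^2/2}\,\mu(\dd y),\qquad
\pi_{\tau,w}(\dd y)=e^{F_\tau(w)-|w-\tau y|^2/2}\,\mu(\dd y).
\]
If $Z\sim\gamma$ and $Y\sim\mu$ are independent, then $Z+\tau Y$ has density $p_\tau=(2\pi)^{-n/2}e^{-F_\tau}$, and $\pi_{\tau,w}$ is the posterior law of $Y$. Let $m_\tau(w)$ be its mean and $V_\tau(w)$ its covariance. Differentiation gives
\begin{equation}\label{eq:basic}
\nabla F_\tau=w-\tau m_\tau,\qquad \nabla m_\tau=\tau V_\tau\succeq0,\qquad
\partial_\tau p_\tau+\operatorname{div}(p_\tau m_\tau)=0 .
\end{equation}

\begin{definition}[Flow Matching Map]
Let $\Phi_\tau$ solve $\partial_\tau\Phi_\tau=m_\tau(\Phi_\tau)$ with $\Phi_0(z)=z$. The \emph{trajectory} of the seed $z$ is $x_\tau=\Phi_\tau(z)/\tau$. We put $T(z)=T_\mu(z)=\lim_{\tau\to\infty}x_\tau$ whenever the limit exists.
\end{definition}

The field $m_\tau$ is smooth and bounded, so each $\Phi_\tau$ is a diffeomorphism. Along a trajectory we abbreviate $m=m_\tau(\Phi_\tau(z))$, and similarly for $V$ and $\pi$. Then
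\begin{equation}\label{eq:x}
\tau\,\partial_\tau x_\tau=m-x_\tau,\qquad |x_\tau|\le\max_{y\in K}|y|+|z|/\tau .
\end{equation}
With $\sigma=1/\tau$, this is the probability flow of $\mu*N(0,\sigma^2I)$, and we call $\sigma$ the \emph{noise level}. With $\tau=t/(1-t)$, the curve $tx_\tau$ is the flow matching trajectory for the interpolation $(1-t)Z+tY$. The \emph{counterfactual coupling} of $\mu$ and $\nu$ is the law of $(T_\mu(Z),T_\nu(Z))$.

\begin{lemma}[Elementary Properties]\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $|\Phi_\tau(z)-\Phi_\tau(z')|$ and $\|\nabla\Phi_\tau(z)\|$ are nondecreasing in $\tau$, and $\Phi_\tau(Z)$ has density $p_\tau$.
\item $F_\tau(\Phi_\tau(z))-|z|^2/2=\log\det\nabla\Phi_\tau(z)=\int_0^\tau u\Tr V_u(\Phi_u(z))\,\dd u$.
\item $|w-\tau m_\tau|^2+\tau^2\Tr V_\tau\le2F_\tau$, and $\int|w-\tau y|^j\,\dd\pi_{\tau,w}\le C_j(1+F_\tau)^{j/2}$. The function $\sqrt{1+2F_\tau}$ is $1$-Lipschitz.
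\item $T$ exists almost everywhere, $T(Z)\sim\mu$, and $\gamma(|T-x_\tau|\ge r)\le2^{n/2}e^{-\tau^2r^2/4}$.
\item Suppose $\mu_j\to\mu$ weakly, with supports in a fixed ball. Then the maps $\Phi_\tau$ and their inverses converge locally uniformly, and $T_{\mu_j}\to T_\mu$ in $\gamma$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:basic}. Part (b) is the change of variables formula together with Liouville's formula. For (c), note that $\int e^{|w-\tau y|^2/2}\,\dd\pi_{\tau,w}=e^{F_\tau}$. Jensen's inequality gives the first bound and Markov's inequality gives the second. The first bound implies $|\nabla F_\tau|^2\le2F_\tau$.

For (d), the vector $N_u=u(x_u-m)$ has the law of $\E[Z\mid Z+uY]$. Thus $\E e^{|N_u|^2/4}\le2^{n/2}$. The quantity
\[
\tau\int_\tau^\infty|\partial_ux_u|\,\dd u=\int_\tau^\infty|N_u|\,\frac{\tau\,\dd u}{u^2}
\]
is an average of the $|N_u|$, so it obeys the same bound by Jensen's inequality. Also, $x_\tau$ has the law of $Y+Z/\tau$.

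For (e), the fields $m_\tau$ converge locally uniformly, with common Lipschitz bounds on bounded time intervals. Apply Gr\"onwall's lemma and then (d).
\end{proof}

\subsection{Rigorous Definition of the Tear}

\begin{definition}[Stretching Exponent and Tear]
The \emph{stretching exponent} of a seed, and the \emph{tear}, are
\[
\Lambda(z)=\limsup_{\tau\to\infty}\frac{\log\|\nabla\Phi_\tau(z)\|}{\log\tau},
\qquad \Sigma=\{z:\Lambda(z)=\infty\}.
\]
\end{definition}

If the derivative of $z\mapsto x_\tau$ stays bounded, then $\Lambda(z)\le1$. On $\Sigma$, it is not bounded by any power of $1/\sigma$.

\section{The Event Horizon of a Generative Flow}

Define the \emph{soft distance} $d_\tau(x)=\tau^{-1}\sqrt{2F_\tau(\tau x)}$. Put $\mu_*(r)=\inf_{y\in K}\mu(B(y,r))$, which is positive by compactness. Restricting the integral in $F_\tau$ to a ball around a nearest point gives the second inequality in
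\begin{equation}\label{eq:soft}
d\le d_\tau\le d+r+\tau^{-1}\sqrt{2\log(1/\mu_*(r))}\qquad(r>0).
\end{equation}
Hence $d_\tau\to d$ uniformly. By Lemma~\ref{lem:basic}(c), $\int|x-y|^2\,\dd\pi_{\tau,\tau x}\le d_\tau(x)^2$. It follows that
\begin{equation}\label{eq:limit}
\text{if $\tau_j\to\infty$ and $x_j\to x$, every weak limit of $\pi_{\tau_j,\tau_jx_j}$ is supported on $\Gamma(x)$.}
\end{equation}

\begin{theorem}[Event Horizon]\label{thm:horizon}
Along every trajectory,
\begin{equation}\label{eq:lyap}
|x_\tau-m|\le d_\tau(x_\tau),\qquad
\tau\frac{\dd}{\dd\tau}\,d_\tau(x_\tau)^2\le-2|x_\tau-m|^2 .
\end{equation}
The limit $h(z)=\lim_{\tau\to\infty} d(x_\tau)=\inf_\tau d_\tau(x_\tau)$ exists and is upper semicontinuous in $z$. If $h(z)>0$, then along some sequence $\tau\to\infty$ we have $x_\tau-m\to0$, and $x_\tau$ converges to a critical point at distance $h(z)$ from $K$.
\end{theorem}

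\begin{proof}
By Lemma~\ref{lem:basic}(b), the derivative in \eqref{eq:lyap} equals $2\Tr V-2d_\tau^2$. By Lemma~\ref{lem:basic}(c), $d_\tau^2\ge\Tr V+|x_\tau-m|^2$. This proves \eqref{eq:lyap}. Since $d_\tau\to d$ uniformly, $h$ exists and is an infimum of continuous functions. Finally, $\int_1^\infty|x_\tau-m|^2\,\dd\tau/\tau<\infty$. Choose a sequence on which $x_\tau-m\to0$ and $x_\tau$ converges, and apply \eqref{eq:limit}.
\end{proof}

Borrowing the term of \cite{WXL}, we call $z$ a \emph{chimera} if $h(z)>0$.

\section{From Low Density to Thin Sets: The Sard Connection}

We use the following result of Yomdin \cite{Yomdin}; see also \cite[Chapter 7]{YC}.

\begin{quote}
Let $P:\R^n\to\R^n$ be a polynomial map of degree at most $q$, let $B$ be a ball of radius $\rho$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$. The image under $P$ of $\{w\in B:s_i(\nabla P(w))\le\lambda_i\text{ for all }i\}$ can be covered by
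$C(n,q)\sum_{j=0}^n\lambda_1\cdots\lambda_j(\rho/r)^j$ balls of radius $r$.
\end{quote}

\begin{lemma}[Near-Critical Values]\label{lem:sard}
Let $q\ge2$, $H\ge1$, $0<r<1$ and $1\le k\le n$. Let $G$ map a closed ball of radius $2$ in $\R^n$ smoothly into $\R^n$, with $\|\nabla^jG\|\le H$ for $1\le j\le q$. Let $E$ be a subset of the concentric unit ball on which $\nabla G$ has $k$ singular values at most $r$. Then $G(E)$ can be covered by
$C(n,q)H^{2n}r^{-(n-k)-n/(q-1)}$ balls of radius $r$.
\end{lemma}

\begin{proof}
This is Yomdin's Taylor approximation argument. Cover the unit ball by $C\rho^{-n}$ balls centred in it, of radius $\rho=(r/H)^{1/(q-1)}$. On each, the Taylor polynomial $P$ of degree $q-1$ satisfies $|G-P|+\|\nabla G-\nabla P\|\le Cr$. Apply the quoted result with $n-k$ of the $\lambda_i$ equal to $CH$ and the others equal to $Cr$. Each small ball contributes at most $C(H/r)^{n-k}$ balls.
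\end{proof}

The forward flow can have derivatives of size $e^{c\tau^2}$. We apply the lemma to the inverse flow, where they are far smaller.

\begin{proposition}[Covering the Stretched Seeds]\label{prop:cover}
Fix $R,\delta>0$ and $1\le k\le n$. There is $C$ such that, for all $\tau\ge2$, $L\ge1$ and $0<r<1$, the set
\[
E=\{z:\ |z|\le R,\ \ F_\tau(\Phi_\tau(z))\le L,\ \ s_k(\nabla\Phi_\tau(z))\ge1/r\}
\]
can be covered by $C\tau^n\bigl(L\log(1+\tau)\bigr)^C\,r^{-(n-k)-\delta}$ balls of radius $r$.
\end{proposition}

\begin{proof}
Let $G=\Phi_\tau^{-1}$. By \eqref{eq:x}, the set $\Phi_\tau(E)$ is covered by $C\tau^n$ unit balls centred in it. On each doubled ball $F_\tau\le CL$, by Lemma~\ref{lem:basic}(c). For $w$ in such a ball, put $G_u(w)=\Phi_u(G(w))$ for $0\le u\le\tau$. Lemma~\ref{lem:basic}(b) gives $F_u(G_u(w))\le CL$.

For $j\ge1$, the tensor $\nabla^jm_u$ is $u^j$ times the cumulant of order $j+1$ of the posterior. It is bounded for $u\le1$. For $u\ge1$, it equals $u^{-1}$ times the cumulant of $uy-G_u(w)$. Lemma~\ref{lem:basic}(c) therefore gives
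\[
\|\nabla^jm_u(G_u(w))\|\le\frac{C_jL^j}{1+u}.
\]
Differentiating the flow equation $j$ times in $w$ yields
\[
\partial_u\nabla^jG_u=\nabla m_u(G_u)\,\nabla^jG_u+\mathcal R_j .
\]
Here $\mathcal R_1=0$. Each term of $\mathcal R_j$ is a product of one factor $\nabla^im_u$, with $2\le i\le j$, and derivatives of $G_u$ of order less than $j$. Since $\nabla m_u\succeq0$, the homogeneous equation does not increase norms as $u$ decreases. Starting from $G_\tau=\mathrm{id}$, we get
\[
\|\nabla G_u\|\le1,\qquad \|\nabla^jG_u\|\le\int_0^\tau\|\mathcal R_j\|\quad(j\ge2).
\]
By induction, $\|\nabla^jG\|\le C_j(L\log(1+\tau))^{C_j}$.

On $\Phi_\tau(E)$, the matrix $\nabla G$ has $k$ singular values at most $r$. Apply Lemma~\ref{lem:sard} with $n/(q-1)\le\delta$.
\end{proof}

\section{Manifold Tearing: The Codimension-One Law}

For $1\le k\le n$, consider the condition
\begin{equation}\label{eq:Hk}\tag{$\mathrm H_k$}
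\text{no $x\notin K$ is a convex combination of $k$ points of $\Gamma(x)$.}
\end{equation}
Every compact set satisfies $(\mathrm H_1)$. Condition $(\mathrm H_2)$ says that $K$ has no bottleneck.

\begin{theorem}[Codimension-One Law]\label{thm:main}
Let $\mu$ be any compactly supported probability measure on $\R^n$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\lambda\le\infty$,
\[
\dim_H\{z:\Lambda(z)\ge\lambda\}\le n-1+\frac n\lambda .
\]
In particular, $\dim_H\Sigma\le n-1$.
\item For every $z\notin\Sigma$, the limit $T(z)$ exists and belongs to $K$, and $|x_\tau-T(z)|\le C(z)\,\tau^{-1}\sqrt{\log\tau}$ for $\tau\ge2$.
\item For $\varepsilon>0$, the set $\{h\ge\varepsilon\}$ is a closed subset of $\Sigma$. Its bounded subsets have upper Minkowski dimension at most $n-1$, and at most $n-k$ under \eqref{eq:Hk}.
\item For almost every seed, $\Lambda(z)\le(1+\sqrt n)/2$.
\end{enumerate}
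\end{theorem}

\begin{proof}
\textbf{Step 1: The dimension bound.}
Fix $R,\delta>0$ and $0<\lambda'<\lambda$. For integers $i,j\ge1$, let
\[
E_{ij}=\{z:|z|\le R,\ 2^j\le\|\nabla\Phi_{2^i}(z)\|<2^{j+1}\}.
\]
By Lemma~\ref{lem:basic}(a), $\Lambda$ can be computed along $\tau=2^i$. Thus a seed with $|z|\le R$ and $\Lambda(z)\ge\lambda$ lies in infinitely many $E_{ij}$ with $j\ge\lambda'i$.

On $E_{ij}$, Lemma~\ref{lem:basic}(b) gives $F_{2^i}(\Phi_{2^i})\le Cj$. By Proposition~\ref{prop:cover}, $E_{ij}$ is covered by $C2^{ni}(ij)^C2^{j(n-1+\delta)}$ balls of radius $2^{-j}$. If $\alpha>n-1+\delta+n/\lambda'$, then
\[
\sum_{i\ge1}\ \sum_{j\ge\lambda'i}2^{ni}(ij)^C\,2^{j(n-1+\delta-\alpha)}<\infty .
\]
So the seeds in question form an $\mathcal H^\alpha$-null set. Let $\delta\to0$, $\lambda'\to\lambda$ and $R\to\infty$ to obtain (i).

\textbf{Step 2: Convergence off the tear.}
If $\Lambda(z)<\infty$, Lemma~\ref{lem:basic}(b) gives $d_\tau(x_\tau)\le C(z)\tau^{-1}\sqrt{\log\tau}$. By \eqref{eq:x}, \eqref{eq:soft} and \eqref{eq:lyap}, the same bound holds for $d(x_\tau)$ and for $\tau|\partial_\tau x_\tau|$. Integration proves (ii).

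\textbf{Step 3: The chimeras.}
The set $\{h\ge\varepsilon\}$ is closed by Theorem~\ref{thm:horizon}, and lies in $\Sigma$ by (ii). Assume \eqref{eq:Hk}, and consider the seeds with $|z|\le R$ and $h(z)\ge\varepsilon$. For $\tau\ge1$ their trajectories stay in a fixed ball and satisfy $\varepsilon\le d_\tau(x_\tau)\le C$.

We claim that there are $c,\tau_0>0$ such that, for all these seeds,
\begin{equation}\label{eq:gap}
\tau\ge\tau_0\ \text{ and }\ |x_\tau-m|\le c\quad\Longrightarrow\quad s_k(V)\ge c .
\end{equation}
Otherwise \eqref{eq:limit} produces a point $x$ with $d(x)\ge\varepsilon$, and a probability measure on $\Gamma(x)$ with mean $x$ and covariance of rank less than $k$. This measure lives in an affine subspace of dimension $k-1$. Carath\'eodory's theorem then contradicts \eqref{eq:Hk}.

By \eqref{eq:lyap}, the set of $\tau\ge1$ with $|x_\tau-m|>c$ has measure at most a constant $C_1$ for $\dd\tau/\tau$. Apply \eqref{eq:gap} on $[e^{-C_1-1}\tau,\tau]$. For large $\tau$ this gives
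\[
\int_0^\tau u\,s_k(V_u)\,\dd u\ge c'\tau^2 .
\]
Let $J=\nabla\Phi_\tau(z)$, so that $\partial_\tau J=\tau VJ$. The logarithmic derivative of $\det J$ is $\tau\Tr V$. That of $s_1(J)\cdots s_{k-1}(J)=\|\wedge^{k-1}J\|$ is at most $\tau\sum_{i<k}s_i(V)$. Hence $s_k(J)\cdots s_n(J)\ge e^{c'\tau^2}$, and so $s_k(J)\ge e^{c'\tau^2/n}$.

Given a small $r$, choose $\tau$ with $e^{c'\tau^2/n}=1/r$. Proposition~\ref{prop:cover}, with $L=C\tau^2$, covers all our seeds by $C(\log\frac1r)^Cr^{-(n-k)-\delta}$ balls of radius $r$. This proves (iii).

Part (iv) is independent of the rest of the paper and is proved in Appendix~\ref{app:typical}.
\end{proof}

\begin{remark}[Sharpness]
For $\mu=\frac12(\delta_e+\delta_{-e})$ with $e\ne0$, every seed in $e^\perp$ is a chimera. So $n-1$ is optimal.

Nor can (i) be improved to $\sigma$-finiteness of $\mathcal H^{n-1}$ on $\Sigma$. For the Cantor measure on $\R$, the flow preserves quantiles. The seed whose quantile is the mass to the left of a gap converges to the midpoint of that gap. These seeds are dense and $\Sigma$ is a $G_\delta$ set, so $\Sigma$ is uncountable. If we place the same measure on an axis of $\R^n$, the tear consists of uncountably many parallel hyperplanes.
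\end{remark}

Curvature does not alter the codimension.

\begin{theorem}[Tearing on Closed Manifolds]\label{thm:riem}
Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $n$. Let $q_t$ solve $\partial_tq=\Delta q$, starting from an arbitrary probability measure $\mu$. For $z\in\mathcal M$, solve $\dot\xi_t=-\nabla\log q_t(\xi_t)$ on $(0,1]$ with $\xi_1=z$. For all $z$ outside a set of Hausdorff dimension at most $n-1$, the curve $\xi_t$ converges as $t\to0$ to a point of $\supp\mu$, at rate $O(\sqrt{t\log(1/t)})$.
\end{theorem}

\begin{proof}
We use the following estimates for $0<t\le1$, with constants depending on $\mathcal M$. The Gaussian bounds \cite{LY} give
\[
ce^{-C/t}\le q_t\le Ct^{-n/2}e^{-\dist(\cdot,\supp\mu)^2/(Ct)}.
\]
Put $f_t=1+\log(B/(t^{n/2}q_t))$, with $B$ a large constant. Hamilton's estimates \cite{Hamilton} are
\[
t|\nabla\log q_t|^2\le Cf_t,\qquad
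\nabla^2\log q_t\succeq-\Bigl(\frac1{2t}+Cf_t\Bigr)g .
\]
In particular $\nabla^2\log q_t\succeq-(C/t)g$. Finally, the heat kernel $k_t$ satisfies $|\nabla^jk_t|\le C_jt^{-j}k_t$ \cite{Hsu,STu}. Integrating against $\mu$ gives $|\nabla^j\log q_t|\le C_jt^{-j}$.

Let $G_t$ be the map $\xi_t\mapsto\xi_1$. By the Hessian bound, the linearized flow from time $t$ to a later time has norm at most $t^{-C}$. Higher covariant derivatives solve the same linear equation with a forcing term. That term is polynomial in the lower derivatives, the derivatives of $\log q_t$, and the curvature and its derivatives. Induction gives $\|\nabla^jG_t\|\le C_jt^{-C_j}$. Also $|\det\nabla G_t|=q_t/(q_1\circ G_t)\le Cq_t$.

Fix $a,\delta>0$. On $\{q_t\le t^a\}$, the least singular value of $\nabla G_t$ is at most $r=Ct^{a/n}$. Cover $\mathcal M$ by $Ct^{-C}$ small coordinate balls, such that $G_t$ maps each doubled ball into a single chart. By Lemma~\ref{lem:sard}, for small $t$ the set $\{z:q_t(\xi_t)\le t^a\}$ is covered by $Ct^{-C(\delta)}r^{-(n-1)-\delta}$ balls of radius $r$. The exponent $C(\delta)$ does not depend on $a$.

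The seeds lying in this set for infinitely many dyadic $t$ therefore have dimension at most $n-1+\delta+nC(\delta)/a$. Those that do so for every $a$ have dimension at most $n-1$.

For any other seed there is $a$ with $q_t(\xi_t)>t^a$ for all small dyadic $t$. Since $\frac{\dd}{\dd t}\log q_t(\xi_t)=\Delta\log q_t\ge-C/t$, we get $q_t(\xi_t)\ge ct^a$ for all small $t$. Hamilton's gradient bound now gives $|\dot\xi_t|\le C\sqrt{\log(1/t)/t}$. The Gaussian upper bound places the limit in $\supp\mu$.
\end{proof}

\section{Smooth Data: The Structure of the Tear}

\begin{assumption}[Smooth Data]\label{ass}
The set $K\subset\R^n$ is either
\begin{enumerate}
\item[(M)] a compact $C^\infty$ submanifold without boundary, of dimension $\ell<n$; or
\item[(D)] the closure of a bounded open set with $C^\infty$ boundary.
\end{enumerate}
It need not be connected or convex. The measure $\mu$ has a smooth, strictly positive density on $K$.
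\end{assumption}

\begin{theorem}[Partial Regularity]\label{thm:smooth}
Under Assumption~\ref{ass}, $\Sigma$ is closed and equals $\{h>0\}$. Put $U=\R^n\setminus\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item In case (D), $T$ is a diffeomorphism from $U$ onto the interior of $K$. In case (M),
\[
\Theta(z)=\Bigl(T(z),\ \lim_{\tau\to\infty}\tau\,(x_\tau-T(z))\Bigr)
\]
is a diffeomorphism from $U$ onto the normal bundle of $K$.
\item Bounded subsets of $\Sigma$ have upper Minkowski dimension at most $n-1$, and at most $n-k$ under \eqref{eq:Hk}.
\item If $1\le k\le n$ and some continuous map $S^{k-1}\to K$ is not null-homotopic, then $\mathcal H^{n-k}(\Sigma)>0$.
\item In case (M), every neighbourhood $O$ of a point $z\in\Sigma$ satisfies $\operatorname{diam}T(O\cap U)\ge\sqrt2\,h(z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record a concentration bound. Write $\sigma=1/\tau$ and $L=\log(1/\sigma)$. The ball of radius $\sigma^2$ around a point of $\Gamma(x)$ has $\mu$-measure at least $c\sigma^{2n}$. So, uniformly for bounded $x$ and small $\sigma$,
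\begin{equation}\label{eq:conc}
\pi_{\tau,\tau x}\{y:|x-y|^2>d(x)^2+\sigma^2L^2\}\le C\sigma^{-2n}e^{-L^2/2}\le\sigma^{10}.
\end{equation}

\textbf{Step 1: Desingularizing the flow.}
We treat case (M) here and case (D) in Appendix~\ref{app:domain}. Choose $\rho>0$ so that $\{d<2\rho\}$ is a tubular neighbourhood, with a unique nondegenerate nearest point $\Pi(x)$. The function
\[
a(x,\sigma)=\sigma^{-\ell}\int e^{-(|x-y|^2-d(x)^2)/(2\sigma^2)}\,\mu(\dd y)
\]
extends to a smooth positive function on $\{d\le\rho\}\times[0,1]$. Indeed, the Morse lemma with parameters gives coordinates $u$ near $\Pi(x)$ in which $|x-y|^2-d(x)^2=|u|^2$. Substitute $u=\sigma u'$. The part of the integral away from $\Pi(x)$ vanishes to infinite order at $\sigma=0$.

In the tube, \eqref{eq:x} becomes
\[
\frac{\dd x}{\dd\sigma}=\frac{x-\Pi(x)}{\sigma}-\sigma\nabla\log a(x,\sigma).
\]
Write $x=y+\sigma v$, with $y\in K$ and $v$ normal to $K$ at $y$. Use a local orthonormal normal frame, and let $(b_1,b_2)$ be the base and fibre components of $-\nabla\log a$ in tubular coordinates. The singular term cancels, leaving
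\begin{equation}\label{eq:blowup}
\frac{\dd y}{\dd\sigma}=\sigma\,b_1(y,\sigma v,\sigma),\qquad
\frac{\dd v}{\dd\sigma}=b_2(y,\sigma v,\sigma).
\end{equation}
This system is smooth up to $\sigma=0$, with bounded right-hand side.

Suppose $h(z)<\rho/2$. Then $d(x)\le\rho/2$ at an arbitrarily small level $\sigma_0$. By \eqref{eq:blowup}, $\sigma|v|\le\rho/2+C\sigma_0^2<\rho$ for $\sigma\le\sigma_0$. So $(y,v)$ converges as $\sigma\to0$. Its limit is $\Theta(z)$, because $y(\sigma)-y(0)=O(\sigma^2)$.

In particular $d(x_\tau)=O(1/\tau)$, so $h(z)=0$. Also $F_\tau(\Phi_\tau(z))=O(\log\tau)$, by \eqref{eq:soft} with $r=\sigma$. All singular values of $\nabla\Phi_\tau$ are at least $1$, so Lemma~\ref{lem:basic}(b) gives $\Lambda(z)<\infty$. With Theorem~\ref{thm:main}(iii), this proves
\[
\Sigma=\{h>0\}=\{h\ge\rho/2\},
\]
and hence closedness and (ii).

Conversely, \eqref{eq:blowup} can be solved from any point of the normal bundle at $\sigma=0$ up to a small positive level. Composing with $x\mapsto\Phi_\tau^{-1}(\tau x)$ gives the inverse of $\Theta$. It is locally a composition of diffeomorphisms, which proves (i).

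\textbf{Step 2: The topological lower bound.}
By (i), $U$ is homotopy equivalent to $K$. Suppose $\mathcal H^{n-k}(\Sigma)=0$. Extend a smooth map $\psi:S^{k-1}\to U$ to a Lipschitz map of the closed ball $B^k$ into $\R^n$. The product $\Sigma\times B^k$ is $\mathcal H^n$-null, and so is its image under $(z,u)\mapsto z-\psi(u)$. Hence arbitrarily small translates of $\psi(B^k)$ avoid $\Sigma$. Thus $\psi$ is null-homotopic in $U$, which proves (iii).

\textbf{Step 3: The jump.}
Let $z\in\Sigma$. Work along the sequence of times given by Theorem~\ref{thm:horizon}, and write $x=x_\tau$. Two independent posterior samples have mean squared distance
\[
2\Tr V\ge2d(x)^2-2|x-m|^2=2h(z)^2-o(1).
\]
By \eqref{eq:conc}, there are $y_1,y_2\in K$ with $|y_1-y_2|\ge\sqrt2\,h(z)-o(1)$ and $|x-y_i|^2\le d(x)^2+\sigma^2L^2$.

We use the following identity, valid for $x'=(1-t)x+ty$:
\begin{equation}\label{eq:ray}
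|x'-y'|^2-|x'-y|^2=(1-t)\bigl(|x-y'|^2-|x-y|^2\bigr)+t|y'-y|^2 .
\end{equation}
Take $t=\sigma^{3/2}$, $x_i'=(1-t)x+ty_i$ and $y_i'\in\Gamma(x_i')$. Then \eqref{eq:ray} gives $|y_i'-y_i|^2\le\sigma^2L^2/t\to0$.

Let $z_i=\Theta^{-1}(y_i',\tau(x_i'-y_i'))$, so that $T(z_i)=y_i'$. Lemma~\ref{lem:ray} in the appendix shows that $|\Phi_\tau(z_i)-\tau x_i'|\to0$. By Lemma~\ref{lem:basic}(a),
\[
|z_i-z|\le|\Phi_\tau(z_i)-\tau x|\le o(1)+C\tau t\to0 .
\]
This proves (iv).
\end{proof}

\begin{remark}[Every Codimension Occurs]
Take a regular simplex in $R^k=\R^k\times\{0\}\subset\R^n$. Round it slightly from the inside to a smooth convex body, and let $K$ be the boundary of that body in $R^k$. The only critical point is the incentre, whose nearest points are the $k+1$ facet centres. So \eqref{eq:Hk} holds. Since $K$ is a $(k-1)$-sphere, (ii) and (iii) give $\dim_H\Sigma=n-k$. By Hurewicz's theorem, (iii) also shows that every closed data manifold other than a point produces a tear.
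\end{remark}

\section{A Generic Causal Uncertainty Principle}\label{sec:generic}

For rough data the tear is still thin, but the map need not be continuous outside it. Let $\Omega$ be the open unit ball. Let $\mathcal X$ be either of two completely metrizable spaces:
\begin{itemize}
\item the probability measures on $\overline\Omega$, with the weak topology;
\item the probability densities on $\Omega$ bounded by $2/|\Omega|$, with the $L^1$ topology.
\end{itemize}
A property is \emph{generic} if it holds on a dense $G_\delta$ set.

\begin{theorem}[Generic Uncertainty Principle]\label{thm:generic}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For generic $\mu\in\mathcal X$, the law of $(Z,T_\mu(Z))$ has support $\R^n\times\overline\Omega$. In particular, no map equal almost everywhere to $T_\mu$ is continuous at any point.
\item For generic $(\mu,\nu)\in\mathcal X^2$, the counterfactual coupling has support $\overline\Omega\times\overline\Omega$.
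\end{enumerate}
\end{theorem}

Call $\mu$ \emph{smooth} if it has a smooth positive density on $\overline\Omega$. We show that removing a thin cone from such a measure redirects some seeds to any chosen destination.

\begin{lemma}[Redirection Through a Thin Void]\label{lem:cone}
Let $\mu$ be smooth, and let $B\subset\R^n$ and $B'\subset\Omega$ be open balls. There are sets $Q_\delta\subset\Omega$ with $|Q_\delta|\to0$ such that $\mu_\delta=\mu(\,\cdot\mid Q_\delta^c)$ satisfies $\gamma(B\cap T_{\mu_\delta}^{-1}(B'))>0$ for all small $\delta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The cone.}
Choose $z_0\in B$ with $a=T_\mu(z_0)\in\Omega$. Choose $b\ne a$ and $\varrho>0$ with $B(b,3\varrho)\subset B'$. Let $Q=Q_\delta$ be the interior of $\conv(B(a,\delta)\cup\{b\})$. From now on, $d$, $d_\tau$ and trajectories refer to $\mu_\delta$ unless stated otherwise. Since $n\ge2$, we have $|Q|\to0$ and $d\le\delta$ on $\Omega$.

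The set $Q$ is convex and stays away from $\partial\Omega$. Hence $(\mu_\delta)_*(r)\ge cr^n$ for small $r$, uniformly in small $\delta$. By \eqref{eq:soft} there is $\sigma_0$, independent of $\delta$, such that
\begin{equation}\label{eq:unif}
d\le d_{1/\sigma}\le d+\sigma^{3/4}\qquad(\sigma\le\sigma_0).
\end{equation}

We need two facts about a point $x\in Q$.

First, \emph{if $d(x)<\delta$, then $x$ is not critical}. For $y\in\Gamma(x)$, the vector $u=(x-y)/d(x)$ is the inner normal of a hyperplane supporting $Q$ at $y$. Thus $\langle u,a-y\rangle\ge\delta$, and so $\langle u,a-x\rangle\ge\delta-d(x)>0$. This separates $x$ from $\conv\Gamma(x)$.

Second, \emph{if $d(x)\ge\delta-2\delta^2$, then $|x-a|\le C\delta$}. Put $l=|b-a|$ and $e=(b-a)/l$. Choose a unit vector $e'\perp e$ with $\langle x-a,e'\rangle\ge0$, and let $u=(\delta/l)e+\sqrt{1-\delta^2/l^2}\,e'$. On $Q$ we have $\langle\cdot-a,u\rangle\le\delta$, so $\langle x-a,u\rangle\le2\delta^2$. Hence $\langle x-a,e\rangle\le2l\delta$. The claim follows because $x$ is within $\delta$ of the segment $[a,b]$.

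\textbf{Step 2: Noising moves points along the cone.}
Fix $\theta\in(0,1)$ with $\theta l<\varrho$. Let $W$ be the ball with centre $b+\theta(a-b)$ and radius $\theta\delta/2$. For small $\delta$ we have $W\subset Q\cap B(b,2\varrho)$, and $d\ge\theta\delta/2$ on $W$. Consider any trajectory lying in $W$ at a level $\sigma_1$, and follow it as $\sigma$ increases.

By \eqref{eq:lyap}, its soft distance is nondecreasing. For $\sigma\le\delta^3$, \eqref{eq:unif} gives $d_{1/\sigma}\le d+\delta^2$. So up to level $\delta^3$ the trajectory remains in $Q\cap\{d\ge\theta\delta/4\}$, and its soft distance is at most $2\delta$.

The compact set $Q\cap\{\theta\delta/4\le d\le\delta-\delta^2\}$ contains no critical point. By \eqref{eq:limit}, there are $c(\delta)>0$ and $\sigma_2(\delta)\in(0,\delta^3]$ such that $|x-m|\ge c(\delta)$ on this set for $\sigma\le\sigma_2$. There, the squared soft distance increases at rate at least $2c(\delta)^2$ in $\log\sigma$.

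If $\sigma_1$ is small enough, depending on $\delta$, the trajectory must therefore reach $\{d>\delta-\delta^2\}$ before level $\sigma_2$. By monotonicity, $d\ge\delta-2\delta^2$ at level $\delta^3$. At that level it is within $C\delta$ of $a$.

\textbf{Step 3: The seed lies in $B$.}
For the original measure, the flow equation is $\dd x/\dd\sigma=-\sigma\nabla\log(\mu*N(0,\sigma^2I))$. It is smooth near $(x,\sigma)=(a,0)$. So the $\mu$-seed of the point $x$ at level $\sigma$ tends to $z_0$ as $(x,\sigma)\to(a,0)$.

Fix $\sigma_3\le\sigma_0$ such that the closed ball $A=\overline B(a,2\sigma_3^{3/4})$ lies in $\Omega$, and all its points have their $\mu$-seeds from level $\sigma_3$ in $B$. By Lemma~\ref{lem:basic}(e), the same holds for their $\mu_\delta$-seeds when $\delta$ is small.

While our trajectory is in $\Omega$, its speed in $\log\sigma$ is at most $\delta+\sigma^{3/4}$, by \eqref{eq:lyap} and \eqref{eq:unif}. Between the levels $\delta^3$ and $\sigma_3$, it therefore moves by at most $3\delta\log(1/\delta)+\frac43\sigma_3^{3/4}$. For small $\delta$ it stays in $A$, so its seed lies in $B$.

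\textbf{Step 4: Some of these seeds land in $B'$.}
Fix such a $\delta$, with $8\delta^2<\varrho^2$. At level $\sigma_1$, the position has density $(2\pi\sigma_1^2)^{-n/2}\exp(-d_{1/\sigma_1}^2/(2\sigma_1^2))$. For small $\sigma_1$, it lies in $W$ with probability at least $|W|e^{-2\delta^2/\sigma_1^2}$.

By Lemma~\ref{lem:basic}(d), the probability that it is at least $\varrho$ away from its limit is at most $2^{n/2}e^{-\varrho^2/(4\sigma_1^2)}$. For small $\sigma_1$, the first probability exceeds the second. Hence a set of seeds of positive measure in $B$ is sent into $B(b,3\varrho)\subset B'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For open balls $B\subset\R^n$ and $B'\subset\Omega$, consider the set of $\mu$ with $\gamma(B\cap T_\mu^{-1}(B'))>0$. It is open, by Lemma~\ref{lem:basic}(e) and the portmanteau theorem. Smooth measures are dense in $\mathcal X$. In the second space we may take their maxima below $2/|\Omega|$, so that $\mu_\delta\in\mathcal X$ for small $\delta$. By Lemma~\ref{lem:cone}, our set is therefore dense. Intersecting over rational balls proves (i).

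For open balls $B',B''\subset\Omega$, the set of pairs with $\gamma(T_\mu\in B'',\,T_\nu\in B')>0$ is open for the same reason. If $\mu$ is smooth, then $T_\mu^{-1}(B'')$ contains a ball $B$, by Theorem~\ref{thm:smooth}(i). Applying Lemma~\ref{lem:cone} to a smooth $\nu$ shows that this set of pairs is dense. This proves (ii).
\end{proof}

\begin{remark}[Small Dimension, Large Category]
Let $\mu$ be as in (i). For each ball $B'\subset\Omega$ and each $\tau_0$, the seeds whose trajectories visit $B'$ after time $\tau_0$ form a dense open set. So a residual set of seeds has trajectories that accumulate at every point of $\overline\Omega$. By Theorem~\ref{thm:main}, this residual set has Hausdorff dimension at most $n-1$. The hypothesis $n\ge2$ is necessary, since $T$ is monotone when $n=1$.
\end{remark}

\section{Discussion and Implications}

\subsection{What Governs Tearing}
For flow matching, the length of an intervention is not what creates a tear. Translating $\mu$ translates every trajectory and leaves $\Sigma$ unchanged. The size of the tear is controlled by the shape of the target. For smooth data, bottlenecks are necessary for a tear of codimension one, and nontrivial homotopy forces a tear of a definite dimension.

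\subsection{What Is Lost}
For smooth data, the output depends smoothly on the seed outside a closed set of dimension at most $n-1$. For generic bounded densities, knowing the factual individual to any finite accuracy rules out no open set of counterfactual outcomes. The latter is a statement about supports, and the probabilities involved can be extremely small.

\section{Conclusion and Future Work}

The tear of a flow matching map has codimension at least one for every compactly supported data distribution. For data on a smooth manifold it is exactly the discontinuity set, while for generic data the map is discontinuous everywhere.

Our results concern exact velocity fields. We have not shown that the tear is rectifiable for smooth data. For $n\ge2$, we also do not know whether the term $n/\lambda$ or the constant $(1+\sqrt n)/2$ in Theorem~\ref{thm:main} is optimal.

\appendix
\section{Extended Mathematical Proofs}

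\subsection{The Typical Stretching Exponent: Theorem~\ref{thm:main}(iv)}\label{app:typical}

Use the time $s=\log\tau\ge0$. For a function $u(s,w)$, let $\dot u=\partial_su+\tau m\cdot\nabla u$ be its derivative along the flow. Expectations are taken under $p_\tau$, so $\frac{\dd}{\dd s}\E u=\E\dot u$. The operator $\mathcal L=\Delta-\nabla F_\tau\cdot\nabla$ satisfies $\E[u\mathcal Lv]=-\E[\nabla u\cdot\nabla v]$. All functions to which we apply this are bounded, with bounded derivatives, on bounded time intervals.

For fixed $y$, the function $\phi=e^{-|w-\tau y|^2/2}$ solves $\partial_s\phi=-\Delta\phi-\operatorname{div}(w\phi)$. Each posterior expectation $u=\int f\,\dd\pi_{\tau,w}$ is a quotient of two solutions of this equation, and therefore satisfies $\dot u=-\mathcal Lu$. Put
\[
A=\tau^2V,\qquad a=\Tr A,\qquad g=\Tr A^2-\Tr A .
\]
Apply the last identity to $\int|y|^2\,\dd\pi$ and to $m$. Using $\nabla m=\tau V$, we obtain
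\[
\dot a=-\mathcal La-2g .
\]
Define $X(s,w)$ by $\dot X=g$ and $X(0,\cdot)=0$, and let $G=\nabla X$. Then
\begin{equation}\label{eq:var}
\frac{\dd}{\dd s}\E[X^2+Xa]=\E[ga]+\E[G\cdot\nabla a].
\end{equation}

Let $\eta=\tau(y-m)$. The derivative of $A$ in the direction $G$ is $\int\langle G,\eta\rangle\,\eta\eta^{\top}\dd\pi$. The Cauchy--Schwarz inequality gives
\[
|G\cdot\nabla a|+|G\cdot\nabla g|\le\Xi\sqrt{G^{\top}AG},
\qquad \Xi=C\Bigl(1+\int|\eta|^4\,\dd\pi\Bigr).
\]
Under the joint law of $(w,y)$, the vector $\eta$ is distributed as $\E[Z\mid Z+\tau Y]-Z$. So all moments of $\Xi$, $a$ and $g$ are bounded uniformly in $s$.

Since $\dot G=-AG+\nabla g$, along each trajectory
\[
\frac{\dd}{\dd s}|G|^2\le-G^{\top}AG+\Xi^2 .
\]
As $G=0$ at $s=0$, this gives $\int_0^s\E[G^{\top}AG]\le Cs$. Integrating \eqref{eq:var} yields $\E[X^2+Xa]\le Cs$, and hence $\E X^2\le C(1+s)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $X/s\to0$ along $s=j^2$ for almost every seed.

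Finally, $\|A\|\le\frac12+\|A-\frac12I\|_{HS}=\frac12+\sqrt{g+n/4}$. Since $\partial_s\nabla\Phi_\tau=A\nabla\Phi_\tau$,
\[
\log\|\nabla\Phi_\tau(z)\|\le C+\frac s2+\sqrt{s\,(X+ns/4)} .
\]
This gives the claimed bound along $s=j^2$. Monotonicity of $\|\nabla\Phi_\tau(z)\|$ extends it to all $s$. \qed

\subsection{Smooth Domains: Step 1 of Theorem~\ref{thm:smooth} in Case (D)}\label{app:domain}

Let $\beta$ be the signed distance to $\partial K$, positive inside. Choose $\rho$ so that $\beta$ and the projection $\Pi$ onto $\partial K$ are smooth on $\{|\beta|<3\rho\}$. Suppose $h(z)<\rho$, so that $\beta(x_\tau)>-\rho$ for large $\tau$. We show that $v=\tau\beta(x_\tau)$ tends to $+\infty$.

When $|\beta(x_\tau)|<\rho$, equation \eqref{eq:x} and Taylor's formula give
\[
\frac{\dd v}{\dd\log\tau}
=\tau\langle\nabla\beta(x_\tau),m-\Pi(x_\tau)\rangle
=\tau\int\beta\,\dd\pi+O\Bigl(\tau\int|y-\Pi(x_\tau)|^2\,\dd\pi\Bigr).
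\]
Fix $M>0$. On $\{v\le M\}$ the error term is $O(\sigma L^2)$. For $0\le v\le M$ this follows directly from \eqref{eq:conc}. For $v<0$, combine \eqref{eq:conc} with the bound $|x-y|^2-d(x)^2\ge\frac12|y-\Pi(x)|^2$ for $y\in K$. That bound is \eqref{eq:ray} with $t=\frac12$, applied to the point $2x-\Pi(x)$.

The error is integrable in $\log\tau$ and the main term is nonnegative. Hence $v$ is bounded below.

If $|v|\le M$, consider the ball of radius $\sigma$ centred at $\Pi(x_\tau)+2\sigma\nabla\beta(x_\tau)$. It lies in $\{\beta\ge\sigma\}$. Its posterior mass is at least $c(M)$, because $e^{-F_\tau}\le C\sigma^n$. So at late times the derivative of $v$ is at least $c(M)/2$ on $\{|v|\le M\}$. Since $M$ is arbitrary, $v\to+\infty$.

For $x\in K$ we have $e^{-F_\tau(\tau x)}\ge c\sigma^n$, and hence $|m-x|\le C\sigma$. Thus $T(z)$ exists and $|T(z)-x_\tau|\le C\sigma$. For large $\tau$ this gives $\beta(T(z))\ge\sigma(v-C)>0$.

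As in case (M), it follows that $h(z)=0$ and $\Lambda(z)<\infty$. Therefore $\Sigma=\{h>0\}=\{h\ge\rho\}$. Near each interior point of $K$, the equation $\dd x/\dd\sigma=-\sigma\nabla\log(\mu*N(0,\sigma^2I))$ is smooth up to $\sigma=0$. Solving it from $\sigma=0$ shows that $T$ is a diffeomorphism from $U$ onto the interior of $K$. \qed

\subsection{Trajectories Follow Minimizing Normal Rays}

\begin{lemma}\label{lem:ray}
In case (M), let $x$ range over a bounded set, let $y\in\Gamma(x)$, and put $z=\Theta^{-1}(y,\tau_1(x-y))$. Then $|\Phi_{\tau_1}(z)-\tau_1x|\to0$ as $\tau_1\to\infty$, uniformly in $x$ and $y$.
\end{lemma}

\begin{proof}
For $\tau\ge\tau_1$, put $\zeta_\tau=\tau y+\tau_1(x-y)$. By the definition of $\Theta$, $\Phi_\tau(z)-\zeta_\tau\to0$ as $\tau\to\infty$. Monotonicity of $m_\tau$ gives $\partial_\tau|\Phi_\tau(z)-\zeta_\tau|\ge-|m_\tau(\zeta_\tau)-y|$. Hence
\begin{equation}\label{eq:defect}
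|\Phi_{\tau_1}(z)-\tau_1x|\le\int_{\tau_1}^\infty|m_\tau(\zeta_\tau)-y|\,\dd\tau .
\end{equation}

Write $\zeta_\tau/\tau=x'=(1-t)x+ty$, where $t=1-\tau_1/\tau$. By \eqref{eq:ray}, the function $\omega(y')=|x'-y'|^2-|x'-y|^2$ is at least $t|y'-y|^2$ on $K$. By \eqref{eq:conc}, all but $\sigma^{10}$ of the posterior mass lies within $r=\sigma L/\sqrt t$ of $y$. In particular $|m_\tau(\zeta_\tau)-y|\le Cr$.

On the range $t\le\tau_1^{-1/10}$ we have $\dd\tau\le C\tau_1\,\dd t$. This range therefore contributes at most $C\tau_1^{-1/20}\log\tau_1$ to \eqref{eq:defect}.

On the remaining range $t\ge\sigma^{1/10}$, so $r\le\sigma^{19/20}L$. Parametrize $K$ near $y$ as $y'=y+u+O(|u|^2)$, with $u$ tangent. Since $\omega$ has a minimum at $u=0$, its values at $u$ and $-u$ differ by $O(|u|^3)$. For $|u|\le r$, the posterior densities at $u$ and $-u$ thus have ratio $1+O(r+r^3/\sigma^2)$. Pairing $u$ with $-u$ gives
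\[
|m_\tau(\zeta_\tau)-y|\le C\bigl(r^2+r^4/\sigma^2+\sigma^{10}\bigr)\le C\tau^{-3/2}.
\]
This range contributes at most $C\tau_1^{-1/2}$.
\end{proof}

\end{document}
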